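# SUMS OF EXPONENTIALS VERSUS SEPARATED REPRESENTATIONS: A SHARP AAK THEOREM IN $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximating a function $A$ on the half-line by $n$ exponentials gives a rank $n$ approximation of the kernel $A(x+y)$. We determine how far the converse holds in $L^p(\mathbb R^+)$, $2\le p<\infty$, and in a range of power-weighted $L^p$ spaces, with the kernel measured in the matching weighted norm. For $2<p<\infty$, every kernel of rank $n$ is matched in accuracy, up to a constant, by $O(n^{p/2})$ exponentials, and this order cannot be lowered. For $p=2$, $2n$ exponentials suffice, so the best $L^2$ error lies, up to constants, between two tails of the singular values of one weighted Hankel operator. The constants do not depend on $A$ or $n$. In the uniform norm no polynomial number of exponentials suffices.

**1. Introduction.** Let $\mathcal E_n$ be the set of functions $\sum_k P_k(t)e^{i\zeta_kt}$ on $\mathbb R^+=(0,\infty)$, where the nodes satisfy $\operatorname{Im}\zeta_k>0$ and the $P_k$ are polynomials with $\sum_k(1+\deg P_k)\le n$. These are the sums of $n$ decaying exponentials together with their confluent limits. For a function $A$ and a tolerance $\epsilon$, how large must $n$ be in order that

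$$\|A-R\|\le\epsilon\quad\text{for some }R\in\mathcal E_n\,? \tag{1.1}$$

There is an evident obstruction. The kernel $R(x+y)$ has rank at most $n$, so (1.1) produces a separated representation

$$A(x+y)\approx\sum_{k=1}^n g_k(x)h_k(y). \tag{1.2}$$

The theorem of Adamjan, Arov and Krein (AAK) says that this is the only obstruction when errors are measured in the operator norm. Carlsson [8] based approximation algorithms on that theorem, and identified its main defect: the operator norm says little about the error in $L^p(\mathbb R^+)$.

Here we compare (1.1) and (1.2) directly in $L^p$. The outcome is easiest to state for radial functions in the plane. Suppose that $A(x_1^2+x_2^2)\in L^p(\mathbb R^2)$ is within $\epsilon$ of a sum of $n$ arbitrary products $g_k(x_1)h_k(x_2)$. If $2\le p<\infty$, then it is within $C\epsilon$ of a sum of $Cn^{p/2}$ complex Gaussians $c_ke^{i\zeta_k(x_1^2+x_2^2)}$, where $C$ depends only on $p$. The exponent $p/2$ is optimal. No smoothness is assumed, and the ratio $\|A\|/\epsilon$ does not enter.

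Section 2 reviews earlier work and Section 3 states the results. Section 4 collects estimates for local Fourier coefficients. In Section 5 we prove a weighted AAK theorem and settle the case $p=2$. Section 6 treats $p>2$, and Section 7 contains the lower bounds.

**2. Review of AAK theory and of earlier $L^p$ estimates.** For an operator $T$ on a Hilbert space and $n\ge0$, let $\sigma_n(T)$ be the infimum of the norms of its restrictions to closed subspaces of codimension at most $n$. Let $\Gamma_A$ be the operator on $L^2(\mathbb R^+)$ with kernel $A(x+y)$. The half-line form of the AAK theorem [1], [8], [17] reads

$$\inf_{R\in\mathcal E_n}\|\Gamma_{A-R}\|=\sigma_n(\Gamma_A),\qquad A\in L^1(\mathbb R^+). \tag{2.1}$$

Beylkin and Monzón [7] use singular vectors of sampled Hankel matrices to find nodes, and assess the results in the uniform norm. Carlsson [8] explains their observations through (2.1). By applying (2.1) to $r^{1/2}A-r^{-1/2}A'$, he also bounds the $L^2$ error from above for compactly supported $A\in C^1$. That estimate is one-sided, and he proposes weighted Hankel operators as a next step. The closest subsequent and related results are the following.

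1. Treil and Volberg [19], and Andersson, Carlsson and Perfekt [3], develop AAK theory on weighted spaces. In the language of bilinear forms, the shift must expand the norm in one variable and contract it in the other. For the weights used below it expands both.
2. Baratchart and Seyfert [5] identify the best $L^2$ error with a minimax number of a Hankel operator from $H^\infty$ to $H^2$. Lower bounds are drawn from this in [4], [6]. These numbers are not singular values of a fixed Hilbert space operator.
3. Power-like decay of rational approximation errors, and Schatten class membership of weighted Hankel operators, are described by Besov spaces [12], [16], [17]. Such descriptions do not compare the two quantities at a given $n$.
4. Structured low rank approximations of positive semidefinite Toeplitz and Hankel matrices are obtained in [13], [14], in the Frobenius and spectral norms. The ranks there depend logarithmically on the size of the matrix and on the relative accuracy.

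**3. The main results.** Fix $2\le p<\infty$ and $0<\kappa<1$, and let $d\mu=dx/x$ on $\mathbb R^+$. Let $L^p_\kappa$ be the space with norm $\|A\|_{p,\kappa}=\|t^\kappa A\|_{L^p(\mu)}$, and put

$$K_A(x,y)=(xy)^{\kappa/2}A(x+y).$$

We write $\|Z\|_p$ for the norm of a kernel in $L^p(\mu\times\mu)$. Kernels are identified with operators on $L^2(\mu)$, whose operator and trace norms are $\|Z\|_{op}$ and $\|Z\|_{tr}$. Integration along the lines $x+y=t$ gives

$$\|K_A\|_p^p=\mathrm B(\kappa p/2,\kappa p/2)\,\|A\|_{p,\kappa}^p, \tag{3.1}$$

where $\mathrm B$ is the beta function. The two errors to be compared are

$$e_n(A)=\inf_{R\in\mathcal E_n}\|A-R\|_{p,\kappa},\qquad a_n(A)=\inf_{g_k,h_k\in L^p(\mu)}\Big\|K_A-\sum_{k=1}^ng_k\otimes h_k\Big\|_p .$$

Non-integer indices are rounded down. By (3.1), $a_n(A)$ is at most a constant times $e_n(A)$.

Two values of $\kappa$ are of particular interest. For $\kappa=1/p$ we have $L^p_\kappa=L^p(\mathbb R^+)$, and the substitution $x=x_1^2$, $y=x_2^2$ turns $a_n(A)$ into the error of separated approximation of $A(x_1^2+x_2^2)$ in $L^p(\mathbb R^2)$. For $\kappa=2/p$, $p>2$, it is the error of rank $n$ approximation of $A(x+y)$ in unweighted $L^p$ of the quadrant.

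**THEOREM 3.1.** *Let $2<p<\infty$, $0<\kappa<1$ and $\theta>0$. There is $C=C(p,\kappa,\theta)$ such that, for all $A\in L^p_\kappa$ and all integers $n\ge1$ and $s\ge n^{1+\theta}$,*

$$e_{Cs}(A)\le C\Big(1+\frac{n^{1/2}}{s^{1/p}}\Big)a_n(A).$$

*In particular $e_{Cn^{p/2}}(A)\le C\,a_n(A)$, with $C=C(p,\kappa)$.*

The factor in parentheses has the correct order throughout this range.

**THEOREM 3.2.** *Let $2\le p<\infty$ and $0<\kappa<1$. There is $c=c(p,\kappa)>0$ such that, for all integers $n,s\ge1$, some positive combination $A$ of $2s+1$ real decaying exponentials satisfies $e_s(A)>0$ and*

$$e_s(A)\ge c\Big(1+\frac{n^{1/2}}{s^{1/p}}\Big)a_n(A).$$

For $p=2$ we have $a_n(A)^2=\sum_{k\ge n}\sigma_k(K_A)^2$, and the result takes the following form.

**THEOREM 3.3.** *Let $p=2$, $0<\kappa<1$, $A\in L^2_\kappa$ and $\sigma_k=\sigma_k(K_A)$. For $n\ge1$,*

$$\frac1{\mathrm B(\kappa,\kappa)}\sum_{k\ge n}\sigma_k^2\le e_n(A)^2\le C\Big(n\sigma_n^2+\sum_{k\ge n}\sigma_k^2\Big),$$

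*where $C=C(\kappa)$. Hence $e_{2n}(A)\le C\,a_n(A)$.*

Take $\kappa=1/2$. Then the singular values of the kernel $(xy)^{-1/4}A(x+y)$ on $L^2(\mathbb R^+)$ determine the best $L^2(\mathbb R^+)$ error of every $A$, up to an absolute constant and a factor 2 in the number of terms.

Finally, the uniform norm admits no polynomial analogue.

**THEOREM 3.4.** *There are absolute constants $c,C>0$ with the following property. For every $N\ge2$ there is a sum $A$ of $N$ real decaying exponentials such that $\sup_{(0,1)}|A-R|\ge c$ for all $R\in\mathcal E_{N-1}$, while for each $\epsilon\in(0,1)$ the kernel $A(x+y)$ is uniformly within $\epsilon$, on the whole quadrant, of a kernel of rank at most $C\epsilon^{-2}\log^3N$.*

*Remark.* The proofs locate some of the nodes by a topological argument, and we do not claim an algorithm for them. We do not treat $p<2$, and Theorem 3.1 leaves open the range $n\le s<n^{1+\theta}$.

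Below, $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $p,\kappa,\theta$ and any displayed subscript.

**4. Local Fourier coefficients.** Fix $\varphi\in C_c^\infty(\mathbb R)$, supported in $[1,3]$ and positive in $(1,3)$. Then $\varphi*\varphi>0$ on $(2,6)$, so we can choose $\psi\in C_c^\infty(2,6)$ with

$$\sum_{j\in\mathbb Z}\psi(2^{-j}t)\,(\varphi*\varphi)(2^{-j}t)=1,\qquad t>0 .$$

An index $Q=(j,\xi)\in\mathbb Z^2$ has *scale* $j$ and *frequency* $\xi$. Put $I_j=[2^j,3\cdot2^j]$, and $U_J=\bigcup_{j\in J}I_j$ for $J\subset\mathbb Z$. Define

$$w_Q(2^jx)=x^{1-\kappa/2}\varphi(x)e^{-i\xi x},\qquad \psi_Q(2^jt)=\frac{2^{-j\kappa}}{2\pi}\psi(t)e^{i\xi t}.$$

For a kernel $Z$ let

$$Z_{QQ'}=\iint Z(x,y)w_Q(x)w_{Q'}(y)\,d\mu(x)d\mu(y).$$

By Parseval's identity, and since the $I_j$ have bounded overlap, $(z_Q)\mapsto\sum z_Qw_Q$ is bounded from $\ell^2$ to $L^2(\mu)$. Hence the operator, Hilbert–Schmidt and trace norms of the matrix $(Z_{QQ'})$ are at most a constant times those of $Z$. In particular,

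$$\sum_Q|Z_{QQ}|\lesssim\|Z\|_{tr}. \tag{4.1}$$

If only scales in $J$ occur, $Z$ may be replaced by its restriction to $U_J\times U_J$.

For $A\in L^2_{loc}(\mathbb R^+)$ set

$$c_Q(A)=(K_A)_{QQ}=2^{j\kappa}\int A(2^jt)\,(\varphi*\varphi)(t)\,e^{-i\xi t}\,dt .$$

The interval $[2,6]$ is shorter than $2\pi$, so Fourier expansion at each scale gives

$$A=\sum_Qc_Q(A)\psi_Q\quad\text{in }L^2_{loc}(\mathbb R^+). \tag{4.2}$$

We measure size by

$$|A|_*=\sup_Q|c_Q(A)|,\qquad d_j(A)=\|t^\kappa A\|_{L^2([2^j,\,6\cdot2^j],\,\mu)} .$$

Hölder's inequality gives $|A|_*\lesssim\sup_jd_j(A)$ and $\sum_jd_j(A)^p\lesssim\|A\|_{p,\kappa}^p$.

**LEMMA 4.1.** *Let $A\in L^2_{loc}(\mathbb R^+)$ and $i\le j$, and let $Z$ be the restriction of $K_A$ to $I_i\times I_j$. Then*

(a) $\|Z\|_2\lesssim2^{-\kappa(j-i)/2}d_j(A)$;

(b) $\|Z\|_{op}\lesssim2^{(j-i)/2}|A|_*$;

(c) $d_j(A)\lesssim\max_{|l-j|\le2}\big(\sum_\xi|c_{(l,\xi)}(A)|^2\big)^{1/2}$.

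*Proof.* By dilation we may take $j=0$, so that $x+y\in[1,6]$. For (a), integrate first in $y$ and use $x^{\kappa}\lesssim2^{i\kappa}$. On $[1,6]$ only the scales $|l|\le2$ contribute to (4.2), which gives (c).

The sum of those contributions has Fourier transform bounded by $C|A|_*$, because $\widehat\psi$ decays rapidly. Thus, for $u,v$ supported in $I_i$ and $I_0$,

$$\Big|\iint A(x+y)u(x)v(y)\,dxdy\Big|\lesssim|A|_*\|u\|_{L^2(dx)}\|v\|_{L^2(dx)} .$$

If $u=x^{\kappa/2-1}w$, then $\|u\|_{L^2(dx)}\lesssim2^{-i/2}\|w\|_{L^2(\mu)}$, and likewise for $v$ with $i=0$. This proves (b). □

Applying Schur's test to the block norms in (a), we obtain

$$\|K_A|_{U_J\times U_J}\|_{op}\lesssim\sup_{j\in J}d_j(A),\qquad\|K_A\|_{op}\lesssim\|A\|_{p,\kappa}. \tag{4.3}$$

The same bounds hold for $K_{|A|}$.

The next lemma says that a short exponential sum cannot spread over many scales. Let $p'$ be the conjugate exponent.

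**LEMMA 4.2.** *If $f\in\mathcal E_m$ and $u=x^{\kappa/2}f$, then $\|u\|_{L^{p'}(\mu)}\lesssim\sqrt m\,\|u\|_{L^2(\mu)}$.*

*Proof.* Use the preceding definitions with $\kappa/2$ in place of $\kappa$. The kernel $K_f$ has rank at most $m$, so (4.1) and (3.1) give

$$\sum_Q|c_Q(f)|\lesssim\sqrt m\,\|K_f\|_2\lesssim\sqrt m\,\|u\|_{L^2(\mu)}.$$

The functions $x^{\kappa/2}\psi_Q$ all have the same norm in $L^{p'}(\mu)$. Now apply (4.2). □

We also need to pass from the $\psi_Q$ to exponentials. Part (b) below is Maurey's empirical method [18]. For $p>2$ fix $\beta=1/2+1/p$, so that $2/p<\beta<1$.

**LEMMA 4.3.** (a) *For all $Q$ and $m,M\ge1$ we have $e_m(\psi_Q)\lesssim_Mm^{-M}$.*

(b) *Let $p>2$. Given numbers $\nu_Q$, put $\gamma_j=\sum_\xi|\nu_{(j,\xi)}|$, assumed finite, and let $j_1,j_2,\dots$ be distinct scales that include all those with $\gamma_j\neq0$. For $s\ge1$ there is $R\in\mathcal E_{Cs}$ with*

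$$\Big\|\sum_Q\nu_Q\psi_Q-R\Big\|_{p,\kappa}^p\lesssim\sum_k\gamma_{j_k}^p\min(1,k/s)^{\beta p/2}.$$

*In particular, if $\gamma_{j_k}\le\Gamma k^{-2/p}$ for all $k$, the error is $\lesssim\Gamma s^{-1/p}$.*

*Proof.* (a) By dilation and modulation it suffices to treat $\psi$. The function $z^{-1}\psi(-\log z)$ is smooth on $[0,1]$. Jackson's theorem gives a polynomial $P$ of degree less than $m$ with $|\psi(t)-e^{-t}P(e^{-t})|\lesssim_Mm^{-M}e^{-t}$.

(b) Let $f_j=\sum_\xi\nu_{(j,\xi)}\psi_{(j,\xi)}$. The Fourier transform of $e^t\psi(t)$ is integrable, so

$$2^{j\kappa}e^tf_j(2^jt)=\int e^{i\omega t}\,d\lambda_j(\omega),\qquad\|\lambda_j\|\lesssim\gamma_j .$$

Draw $m_j$ independent frequencies from $|\lambda_j|/\|\lambda_j\|$ and replace the integral by the corresponding empirical mean. This defines a random $R_j\in\mathcal E_{m_j}$, with $R_j=0$ if $m_j=0$ or $\gamma_j=0$. The Marcinkiewicz–Zygmund inequality gives, for each $t$,

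$$\big(\mathbb E\,|t^\kappa(f_j-R_j)(t)|^p\big)^{1/p}\lesssim\gamma_j(1+m_j)^{-1/2}\,\chi(2^{-j}t),\qquad\chi(t)=t^\kappa e^{-t}.$$

We have $\sum_j\chi(2^{-j}t)\lesssim1$ and $\chi\in L^1(\mu)$. Minkowski's and Jensen's inequalities therefore yield

$$\mathbb E\,\Big\|\sum_j(f_j-R_j)\Big\|_{p,\kappa}^p\lesssim\sum_j\gamma_j^p(1+m_j)^{-p/2}.$$

Choose $m_{j_k}=\lfloor(s/k)^\beta\rfloor$. Then $\sum m_j\lesssim s$, because $\beta<1$. The last assertion follows from $\beta p/2>1$. □

**5. A weighted AAK theorem.** The following is our substitute for (2.1). Applying the Borsuk–Ulam theorem to a sphere of analytic factors is an idea of Fisher and Micchelli [10], brought to AAK theory in [5]. The use of outer square roots in Besov-type spaces is related to the work of Dyakonov [9].

**THEOREM 5.1.** *For $A\in L^p_\kappa$ and $n\ge1$,*

$$\inf_{R\in\mathcal E_n}|A-R|_*\lesssim\sigma_n(K_A).$$

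*Proof.* Put $\alpha=1-\kappa\in(0,1)$. For $f$ supported in $\mathbb R^+$, let $F(\zeta)=\int f(t)e^{i\zeta t}dt$ and $F_y=F(\cdot+iy)$. Define

$$\|f\|_X=\|F\|_X=\int_0^\infty\|F-F_y\|_{L^1(\mathbb R)}\,\frac{dy}{y^{1+\alpha}} .$$

For $F,F'\in H^1$ we have $\|F-F_y\|_1\le\min(2\|F\|_1,\,y\|F'\|_1)$. Hence $\|\cdot\|_X$ is a continuous norm on $\mathcal D=C_c^\infty(\mathbb R^+)$. Moreover $c_Q(A)=\int Af_Q\,dt$, where

$$f_Q(2^jt)=2^{j(\kappa-1)}(\varphi*\varphi)(t)e^{-i\xi t},$$

and a change of variables shows that $\|f_Q\|_X$ is independent of $Q$.

Let $S\cong S^{2n+1}$ be the unit sphere, for a Euclidean norm, of the complex polynomials of degree at most $n$. Put $D=i\,d/dt$, so that $q(D)g$ has transform $qG$. We will show that for every $\lambda>C\sigma_n(K_A)$ some $q\in S$ satisfies

$$\Big|\int A\,q(D)g\,dt\Big|\le\lambda\|q(D)g\|_X\qquad\text{for all }g\in\mathcal D. \tag{5.1}$$

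*Step 1: (5.1) suffices.* By the Hahn–Banach theorem there is a distribution $\Lambda$ that agrees with $A$ on $q(D)\mathcal D$ and satisfies $|\Lambda(f)|\le\lambda\|f\|_X$ on $\mathcal D$. Then $R=A-\Lambda$ solves $q(-D)R=0$. So $R$ is an exponential polynomial of order at most $n$, and testing with $f_Q$ gives $|A-R|_*\lesssim\lambda$.

It remains to locate the nodes. We have $|R|_*<\infty$, and $K_R$ has rank at most $n$. By Lemma 4.1(b), the Hilbert–Schmidt norms of $K_R$ on the squares $I_j\times I_j$ are bounded, and then so is $d_j(R)$ by Lemma 4.1(c). Thus the mean square of $R$ over $[T,2T]$ tends to zero as $T\to\infty$. This property passes to finite combinations of translates of $R$, among which is $e^{i\zeta t}$ for every node $\zeta$. Hence all nodes lie in the upper half-plane, and $R\in\mathcal E_n$.

*Step 2: an odd selection.* Suppose that (5.1) fails for every $q\in S$, for some $\lambda>0$. Then for each $q$ there is $g\in\mathcal D$ with

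$$\operatorname{Re}\int A\,q(D)g\,dt>\lambda,\qquad\|q(D)g\|_X<1. \tag{5.2}$$

These conditions are open in $q$ and convex in $g$. A finite partition of unity on $S$ gives a continuous map $q\mapsto g_q$ into a finite-dimensional subspace of $\mathcal D$ for which (5.2) holds. Replacing $g_q$ by $(g_q-g_{-q})/2$ preserves (5.2) and makes the map odd. Let $G_q$ be the transform of $g_q$.

*Step 3: factorization.* Let $H(\zeta)=\delta(\zeta+i)^{-n-2}$, with $\delta>0$ so small that $\|qH\|_X\le1$ for all $q\in S$. On $\mathbb R$ put $\rho_q=(|G_q|^2+|H|^2)^{1/2}$. Let $O_q$ be the outer function with $|O_q|^2=\rho_q/|q|$ on $\mathbb R$ and $O_q(i)>0$. Set

$$U=qO_q,\qquad V=G_q/O_q,\qquad W=H/O_q .$$

These functions belong to the Smirnov class, and on $\mathbb R$ we have $|U|^2=|V|^2+|W|^2=|q|\rho_q\in L^1$. Hence they are in $H^2$; see [15].

Write $\mathbf F=(qG_q,qH)=U\cdot(V,W)$. In the upper half-plane $|U|^2+|V|^2+|W|^2\ge2|\mathbf F|$, with equality on $\mathbb R$. Therefore

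$$\sum_{Y\in\{U,V,W\}}\big(\|Y\|_2^2-\|Y_y\|_2^2\big)\le2\|\mathbf F\|_1-2\|\mathbf F_y\|_1\le2\|\mathbf F-\mathbf F_y\|_1 . \tag{5.3}$$

Let $u,v$ be the inverse transforms of $U,V$. Then $\|U\|_2^2-\|U_y\|_2^2=2\pi\int|u|^2(1-e^{-2yt})\,dt$, and similarly for $V$ and $W$. Integrating (5.3) against $y^{-1-\alpha}dy$ gives

$$\int(|u|^2+|v|^2)\,t^\alpha\,dt\lesssim\|qG_q\|_X+\|qH\|_X\le2 .$$

So $\tilde u_q=x^{1-\kappa/2}u$ and $\tilde v_q=x^{1-\kappa/2}v$ have norms $\lesssim1$ in $L^2(\mu)$. Since $u*v=q(D)g_q$, we get from (5.2)

$$\operatorname{Re}\iint K_A(x,y)\,\tilde v_q(x)\tilde u_q(y)\,d\mu(x)d\mu(y)>\lambda . \tag{5.4}$$

The integral converges absolutely by (4.3) for $|A|$.

*Step 4: Borsuk–Ulam.* The map $q\mapsto\tilde u_q$ is odd, because $O_{-q}=O_q$. We check that it is weakly continuous. Both $\log|q|$ and $\log\rho_q$ depend continuously on $q$ in $L^1(d\omega/(1+\omega^2))$. The first statement is a standard property of nonzero polynomials of bounded degree. The second follows by dominated convergence, since $\rho_q\ge|H|$. Thus

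$$U(\zeta)=\int\tilde u_q(x)\,x^{\kappa/2}e^{i\zeta x}\,d\mu(x)$$

is continuous in $q$ whenever $\operatorname{Im}\zeta>0$. The functions $x^{\kappa/2}e^{i\zeta x}$ have dense span in $L^2(\mu)$ and the $\tilde u_q$ are bounded, so weak continuity follows.

Let $\mathcal M\subset L^2(\mu)$ be a closed subspace of codimension at most $n$. The projection of $\tilde u_q$ onto $\mathcal M^\perp$ is an odd continuous map from $S^{2n+1}$ to a real space of dimension at most $2n$. It vanishes at some $q$. Then (5.4) gives $\lambda\lesssim\|K_A|_{\mathcal M}\|$. Taking the infimum over $\mathcal M$, we obtain $\lambda\le C\sigma_n(K_A)$, as required. □

*Proof of Theorem 3.3.* The lower bound follows from (3.1) and the optimality of the singular value decomposition.

Let $\sigma>\sigma_n$. Choose $R\in\mathcal E_n$ such that $B=A-R$ satisfies $|B|_*\lesssim\sigma$. Cut the quadrant into the rectangles $[2^i,2^{i+1})\times[2^j,2^{j+1})$, and write $K_B=Z_0+Z_1$, where $Z_0$ consists of the blocks with $|i-j|\le\ell$. Lemma 4.1 gives

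$$\|Z_0\|_{op}\lesssim_\ell\sigma,\qquad\|Z_1\|_2\lesssim2^{-\kappa\ell/2}\|K_B\|_2 .$$

Fix $\ell=\ell(\kappa)$ so that $\|Z_1\|_2\le\frac12\|K_B\|_2$. Let $\Pi$ project onto the first $2n$ left singular vectors of $K_B$. Since $\sigma_{k+n}(K_B)\le\sigma_k$, we have $\|(1-\Pi)K_B\|_2\le a_n(A)$. Hence

$$\|K_B\|_2\le\sqrt{2n}\,\|Z_0\|_{op}+\tfrac12\|K_B\|_2+a_n(A).$$

Let $\sigma\downarrow\sigma_n$ and use (3.1) to obtain the upper bound. The final assertion follows from $n\sigma_{2n}^2\le\sum_{k\ge n}\sigma_k^2$. □

**6. The case $p>2$.** We now prove Theorem 3.1. By homogeneity we may assume that $K_A=L_0+E$, with $L_0$ of rank at most $n$ and $\|E\|_p\le1$. We must show that $e_{Cs}(A)\lesssim1+n^{1/2}s^{-1/p}$.

Let $\sigma=\sigma_n(K_A)$, which is finite by (4.3). By Theorem 5.1, choose $R_1\in\mathcal E_n$ so that $B=A-R_1$ satisfies

$$|B|_*\lesssim1+\sigma . \tag{6.1}$$

Then $K_B=L+E$, where $L=L_0-K_{R_1}$ has rank at most $2n$. Put

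$$\nu_Q=L_{QQ},\qquad\gamma_j=\sum_\xi|\nu_{(j,\xi)}|,\qquad b_j=\|E|_{I_j\times I_j}\|_p,\qquad d_j=d_j(B).$$

Note that $\sum b_j^p\le2$. A star denotes decreasing rearrangement, so $\gamma^*(k)$ is the $k$-th largest of the $\gamma_j$.

**6.1. Splitting the coefficients.** By (4.2),

$$B=B_0+\sum_Q\nu_Q\psi_Q,\qquad B_0=\sum_QE_{QQ}\psi_Q . \tag{6.2}$$

At scale $j$, the numbers $E_{QQ}$ are the Fourier coefficients of

$$E_j(t)=\int E(2^jx,2^j(t-x))\,\frac{\varphi(x)\varphi(t-x)}{(x(t-x))^{\kappa/2}}\,dx .$$

This function is supported in $[2,6]$ and has $L^p$ norm $\lesssim b_j$. The scale $j$ part of $B_0$ equals $2^{-j\kappa}(\psi E_j)(2^{-j}t)$. Together with Lemma 4.1(c), this gives

$$\|B_0\|_{p,\kappa}\lesssim1,\qquad d_j\lesssim\max_{|l-j|\le2}(\gamma_l+b_l). \tag{6.3}$$

Let $J$ be a finite set of scales, and restrict all kernels to $U_J\times U_J$. Hölder's inequality gives

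$$\|E|_{U_J\times U_J}\|_2\lesssim|J|^{1-2/p}. \tag{6.4}$$

If $\Pi$ projects onto the range of the restricted $L$, then $L=\Pi K_B-\Pi E$. Hence the restrictions satisfy $\|L\|_{tr}\le2n\|K_B\|_{op}+\sqrt{2n}\,\|E\|_2$. By (4.1) and (4.3),

$$\sum_{j\in J}\gamma_j\lesssim\sqrt n\,|J|^{1-2/p}+n\max_{j\in J}d_j . \tag{6.5}$$

For a single scale we can use Lemma 4.1(b) in place of (4.3). With (6.1) and (6.3), this yields

$$\sup_j\gamma_j+\sup_jd_j\lesssim n(1+\sigma). \tag{6.6}$$

**6.2. A polynomial bound for the remainder.** The first task is to remove all dependence on the size of $A$.

**LEMMA 6.1.** *We have $\sigma\lesssim n^{2p}$. Consequently all $\gamma_j$ and $d_j$ are $\lesssim n^{2p+1}$.*

*Proof.* By (6.5) and (6.6), $\gamma^*(k)\lesssim n^2(1+\sigma)k^{-2/p}$. For any $m\ge1$, (6.2), (6.3) and Lemma 4.3(b) then give $R\in\mathcal E_{n+Cm}$ with

$$\|A-R\|_{p,\kappa}\lesssim1+n^2(1+\sigma)m^{-1/p}. \tag{6.7}$$

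We estimate $\sigma_n(K_R)$, assuming it is positive. The span of the first $n+1$ right singular vectors of $K_R$ contains a unit vector $u$ with $L_0u=0$. Let $v=\overline{K_Ru}/\|K_Ru\|$. Both $u$ and $v$ lie in $x^{\kappa/2}\mathcal E_{n+Cm}$. By Lemma 4.2, their norms in $L^{p'}(\mu)$ are $\lesssim\sqrt{n+m}$. Since $K_R=L_0+E-K_{A-R}$,

$$\sigma_n(K_R)\le\int(K_Ru)v\,d\mu\le\|u\|_{p'}\|v\|_{p'}+\|K_{A-R}\|_{op}.$$

Also $\sigma\le\sigma_n(K_R)+\|K_{A-R}\|_{op}$. By (4.3) and (6.7),

$$\sigma\le C(n+m)+Cn^2(1+\sigma)m^{-1/p}.$$

Take $m=\lceil(2Cn^2)^p\rceil$ and absorb the last term. □

**6.3. The light scales.** Outside a set of slightly more than $n$ scales, the $\gamma_j$ already obey the bound we need.

**LEMMA 6.2.** *There is an integer $K\lesssim n^{1+\theta/2}$ such that $\gamma^*(k)\lesssim\sqrt n\,k^{-2/p}$ for all $k\ge K$.*

*Proof.* Among the $2k$ scales with the largest $\gamma_j$, at least $k$ satisfy $d_j\le d^*(k)$. Applying (6.5) to $k$ of them gives

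$$\gamma^*(2k)\lesssim\sqrt n\,k^{-2/p}+\frac nk\,d^*(k).$$

By (6.3), $d^*(10k)\lesssim\gamma^*(k)+b^*(k)$, and $b^*(k)\lesssim k^{-1/p}$. For $k\ge n$ we have $(n/k)k^{-1/p}\le\sqrt n\,k^{-2/p}$. Thus $z(k)=k^{2/p}\gamma^*(k)/\sqrt n$ satisfies

$$z(20k)\le C_0+C_0\frac nk\,z(k),\qquad k\ge n,$$

with a constant $C_0\ge1$. Let $k_0=\lceil2C_0n^{1+\theta/2}\rceil$. Iteration gives

$$z(20^ik_0)\le2C_0+\big(\tfrac12n^{-\theta/2}\big)^iz(k_0).$$

By Lemma 6.1, $z(k_0)$ is bounded by a constant times a fixed power of $n$. The right side is therefore $\lesssim1$ for all $i\ge i_0$, where $i_0$ depends only on $p$ and $\theta$. Take $K=20^{i_0}k_0$ and use the monotonicity of $\gamma^*$. □

**6.4. The heavy scales.** Call the $K$ scales with the largest $\gamma_j$ *heavy*. For a set $\mathcal X$ of indices, let $\gamma_j^{\mathcal X}$ be the sum of $|\nu_Q|$ over the indices of scale $j$ outside $\mathcal X$.

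**LEMMA 6.3.** *For every $\eta>0$ there are a set $\mathcal X$ with $|\mathcal X|\lesssim_\eta n^{1+2\eta}$, and an ordering $j_1,\dots,j_K$ of the heavy scales, such that*

$$\gamma_{j_k}^{\mathcal X}\lesssim_\eta n^{2\eta}\sqrt n\,k^{-2/p}.$$

*Proof.* Constants may depend on $\eta$. Let $J$ be a finite nonempty set of scales. Put

$$h=\lceil n^\eta\rceil,\qquad\ell=\lceil(4p+4)\kappa^{-1}\log_2(2n)\rceil .$$

Divide $J\times\mathbb Z$ into at most $\ell h$ classes, according to the residues of $j$ modulo $\ell$ and of $\xi$ modulo $h$.

Fix a class, and let $\widehat K,\widehat L,\widehat E$ be the matrices of $K_B,L,E$ indexed by it. Let $N$ be the off-diagonal part of $\widehat K$. Its entries within one scale are

$$2^{j\kappa}\int B(2^jt)e^{-i\xi't}\Big(\int\varphi(x)\varphi(t-x)e^{-i(\xi-\xi')x}\,dx\Big)dt .$$

Integration by parts in $x$ bounds them by $C_Md_j|\xi-\xi'|^{-M}$. The blocks between different scales are controlled by Lemma 4.1(a). For a sufficiently large fixed $M$, Schur's test and Lemma 6.1 give

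$$\|N\|_{op}\lesssim n^{2p+1}\big(h^{-M}+2^{-\kappa\ell/2}\big)\lesssim1/n .$$

Let $\Pi$ be an orthogonal projection of rank at most $2n$ with $\widehat L=\widehat L\Pi$. Take diagonal entries in $\widehat L=\widehat K\Pi-\widehat E\Pi$, and use $\widehat K_{QQ}=\nu_Q+E_{QQ}$. We find

$$\nu_Q(1-\Pi_{QQ})=E_{QQ}\Pi_{QQ}+(N\Pi)_{QQ}-(\widehat E\Pi)_{QQ}.$$

At most $4n$ indices have $\Pi_{QQ}>1/2$. Summing over the others and using (6.4), we obtain

$$\sum_{\Pi_{QQ}\le1/2}|\nu_Q|\le4\sqrt{2n}\,\|\widehat E\|_2+4n\|N\|_{op}\lesssim\sqrt n\,|J|^{1-2/p}.$$

Doing this for every class produces a set $\mathcal X(J)$ of at most $4n\ell h$ indices with

$$\sum_{j\in J}\gamma_j^{\mathcal X(J)}\lesssim\ell h\sqrt n\,|J|^{1-2/p}. \tag{6.8}$$

Now let $J_0$ be the set of heavy scales. Given a nonempty $J_i$, let $J_{i+1}$ consist of the $\lfloor|J_i|/2\rfloor$ scales in $J_i$ with the largest $\gamma_j^{\mathcal X(J_i)}$. By (6.8),

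$$\gamma_j^{\mathcal X(J_i)}\lesssim\ell h\sqrt n\,|J_i|^{-2/p}\qquad\text{for }j\in J_i\setminus J_{i+1}.$$

The process stops after $\lesssim\log(2n)$ steps. Let $\mathcal X=\bigcup_i\mathcal X(J_i)$, and order the heavy scales so that each $J_i$ is an initial segment. Both assertions follow, since $\ell h\log(2n)\lesssim n^{2\eta}$. □

**6.5. Proof of Theorem 3.1.** Put $\delta=\beta p/2-1>0$ and $\eta=\min(\theta/3,\,\delta\theta/(4p))$, and take $\mathcal X$ from Lemma 6.3. By (6.2),

$$A=R_1+B_0+\sum_{Q\in\mathcal X}\nu_Q\psi_Q+\sum_{Q\notin\mathcal X}\nu_Q\psi_Q .$$

We keep $R_1\in\mathcal E_n$, and discard $B_0$ at a cost $\lesssim1$.

In the first sum, $|\nu_Q|\lesssim n^{2p+1}$. Approximate each $\psi_Q$ by an element of $\mathcal E_{\lceil n^\eta\rceil}$, using Lemma 4.3(a) with a large fixed $M$. The total error is $\lesssim1$, and the number of terms is $\lesssim n^{1+3\eta}\le s$.

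To the second sum apply Lemma 4.3(b). List the heavy scales first, in the order of Lemma 6.3, and then the others by decreasing $\gamma_j$. By Lemmas 6.2 and 6.3, the $p$-th power of the error is at most a constant times

$$n^{2\eta p}n^{p/2}\sum_{k\le K}\frac1{k^2}\Big(\frac ks\Big)^{1+\delta}+n^{p/2}\sum_{k\ge1}\frac{\min(1,k/s)^{1+\delta}}{k^2}\lesssim\frac{n^{p/2}}s\Big(n^{2\eta p}\Big(\frac Ks\Big)^\delta+1\Big).$$

Since $K/s\lesssim n^{-\theta/2}$, the last parenthesis is bounded. Altogether we have used $\lesssim s$ terms and made an error $\lesssim1+n^{1/2}s^{-1/p}$. For the final assertion, take $\theta=p/2-1$ and $s=\lceil n^{p/2}\rceil$. □

**7. Lower bounds.** Both examples have one exponential at each of many widely separated scales. An exponential sum has to spend a node on each scale, whereas a general separated representation can share its terms between scales.

**7.1. Sharpness for finite $p$.** The low rank approximation below is the random approximation of the identity matrix familiar from the theory of widths; see Gluskin [11].

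*Proof of Theorem 3.2.* Let $N=2s+1$, let $\tau$ be a large integer, and put

$$\lambda_l=2^{-l\tau},\qquad A(t)=\sum_{l=1}^N\lambda_l^\kappa e^{-\lambda_lt}.$$

Then $K_A=\sum_lg_l\otimes g_l$, where $g_l(x)=g(\lambda_lx)$ and $g(x)=x^{\kappa/2}e^{-x}$. The $g_l$ become disjoint in $L^p(\mu)$ as $\tau\to\infty$. Thus, for every fixed matrix $(m_{il})$,

$$\Big\|\sum_{i,l}m_{il}\,g_i\otimes g_l\Big\|_p^p\longrightarrow\|g\|_{L^p(\mu)}^{2p}\sum_{i,l}|m_{il}|^p .$$

By Khintchine's inequality, a random choice provides $z_1,\dots,z_N\in\{\pm n^{-1/2}\}^n$ with

$$\sum_{i\ne l}|\langle z_i,z_l\rangle|^p\lesssim N^2n^{-p/2}.$$

The kernel $\sum\langle z_i,z_l\rangle\,g_i\otimes g_l$ has rank at most $n$. Comparing $K_A$ with this kernel, and with zero, gives for large $\tau$

$$a_n(A)\lesssim\min\big(N^{2/p}n^{-1/2},\,N^{1/p}\big). \tag{7.1}$$

For a function $f$, let $M(f)$ be the $N\times N$ matrix of $K_f$ on the indices $(l\tau,0)$, $1\le l\le N$. As $\tau\to\infty$, $M(A)$ tends to $c_0I$, where $c_0=(\int g\,w_{(0,0)}\,d\mu)^2>0$.

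Suppose that $R\in\mathcal E_s$ and $\|A-R\|_{p,\kappa}\le c_1N^{1/p}$. By Lemma 4.1(a),

$$\sum_l|M(A-R)_{ll}|^p\lesssim c_1^pN,\qquad|M(A-R)_{il}|\lesssim2^{-\kappa\tau/2}c_1N^{1/p}\quad(i\ne l).$$

If $c_1=c_1(p,\kappa)$ is small enough, at least $s+1$ of these diagonal entries have modulus at most $c_0/2$. For $\tau$ large, independently of $R$, the corresponding principal submatrix of $M(R)$ is strictly diagonally dominant. This contradicts $\operatorname{rank}M(R)\le s$. Hence $e_s(A)\ge c_1N^{1/p}$, and (7.1) completes the proof. □

**7.2. The uniform norm.** Here the identity matrix is replaced by a triangular one. The approximate rank of triangular matrices is known to be polylogarithmic [2], and we include the short argument.

*Proof of Theorem 3.4.* Let $\lambda_l=\tau^l$ with $\tau$ large, and let $A(t)=\sum_{l=1}^N(-1)^le^{-\lambda_lt}$.

For each $x$, the vector $(e^{-\lambda_lx})_l$ is decreasing with entries in $[0,1]$. It is therefore a convex combination of the vectors $(\mathbf 1_{l\le a})_l$, $0\le a\le N$, with some weights $\pi_a(x)$. With $S(a)=\sum_{l\le a}(-1)^l\in\{-1,0\}$, we get

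$$A(x+y)=\sum_{a,b}\pi_a(x)\pi_b(y)\,T_{ab},\qquad T_{ab}=S(a)\mathbf 1_{a\le b}+S(b)\mathbf 1_{b<a}.$$

Split each strict inequality according to the first binary digit at which $a$ and $b$ differ. Each of the resulting $O(\log N)$ matrices, as well as the diagonal part, is a matrix of inner products of vectors of norm at most 1. Hence $T_{ab}=\langle u_a,v_b\rangle$ with $|u_a|^2,|v_b|^2\le C\log N$. By the Johnson–Lindenstrauss lemma, these inner products can be preserved to within $\epsilon$ in dimension $C\epsilon^{-2}\log^3N$. Taking convex combinations gives the required approximation of $A(x+y)$.

For the lower bound, fix a real $w\in C_c^\infty(0,1/2)$ with $\int w\,dx=0$ and $\int w(x)e^{-x}dx=1$. Put $w_l(x)=\lambda_lw(\lambda_lx)$ and

$$M(f)_{il}=\iint f(x+y)w_i(x)w_l(y)\,dxdy .$$

The Laplace transform of $w$ vanishes at $0$ and at $\infty$, so $M(A)\to\operatorname{diag}((-1)^l)$ as $\tau\to\infty$. Since $w$ is smooth with mean zero, $\|w_i*w_l\|_1\le C/\tau$ for $i\ne l$.

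Suppose that $\sup_{(0,1)}|A-R|\le c:=(2\|w\|_1^2)^{-1}$. Then $M(A-R)$ has diagonal entries of modulus at most $1/2$ and off-diagonal entries $O(1/\tau)$. For $\tau$ large, independently of $R$, the matrix $M(R)$ is invertible. Therefore $R\notin\mathcal E_{N-1}$. □
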